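# No Lazier Than $n\log k$: Submodular Maximization for All Budgets at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a single linear-time run produce good summaries of every size, as a single run of greedy does? Stochastic-Greedy approximately maximizes a monotone submodular function on $n$ elements with $O(n)$ evaluations, but it must be told the budget. We show that no algorithm escapes this requirement. Every randomized algorithm with a constant approximation ratio for all budgets $1,\dots,k$ needs $\Omega(n\log k)$ evaluations, even if it may evaluate arbitrary sets. The bound is tight: $O(n\log k)$ evaluations suffice to give every prefix of a sequence the ratio $1-1/e$ in expectation, with no $\epsilon$ loss. With only $O(n)$ evaluations, the best possible ratio is $(\log k)^{-1/3+o(1)}$.

## 1 Introduction

The right size of a data summary is often unknown when the summary is computed. A user may scroll down a ranked list, or choose the number of sensors after seeing how utility grows with it. One then needs a good solution for every size.

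Let $V$ have $n$ elements, let $f:2^V\to\mathbb R_{\ge0}$, and write $\Delta(a|A)=f(A\cup\{a\})-f(A)$. We assume that $f$ is *monotone submodular*: $\Delta(a|A)\ge\Delta(a|B)\ge0$ whenever $A\subseteq B$. Put $\mathrm{OPT}_j=\max_{|A|\le j}f(A)$. We call an algorithm *$\alpha$-anytime up to $k$* if, for every such $f$, it returns sets $A_1,\dots,A_k$ with

$$|A_j|\le j\quad\text{and}\quad \mathbf E[f(A_j)]\ge\alpha\,\mathrm{OPT}_j\qquad(j=1,\dots,k).\tag{1}$$

Let $Q(n,k,\alpha)$ be the least worst-case number of evaluations of $f$ made by such an algorithm. Throughout, $2\le k\le n$.

Greedy satisfies (1) with $\alpha=1-1/e$ (Nemhauser, Wolsey and Fisher 1978), and so does its lazy implementation (Minoux 1978). Their worst-case cost is of order $nk$. Mirzasoleiman et al. (2015) asked for a linear-time algorithm with no dependence on $k$. Their Stochastic-Greedy reaches $1-1/e-\epsilon$ with $O(n\log(1/\epsilon))$ evaluations. The budget has left the running time, but it still determines the sample size $(n/k)\log(1/\epsilon)$, and the guarantee covers only the final set. Can one have both the linear cost of Stochastic-Greedy and the anytime guarantee of greedy?

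We prove that one cannot. For every fixed $\alpha\in(0,1-1/e]$,

$$Q(n,k,\alpha)=\Theta(n\log k).$$

We also determine the dependence on $\alpha$, up to a power of $\log(2/\alpha)$, whenever the cost is at least linear. The lower bound allows the sets $A_j$ to be unrelated. The matching algorithms return nested sets.

## 2 Related Work

**Faster Algorithms:** Badanidiyuru and Vondrák (2014) accelerated greedy with decreasing thresholds. For one budget, linear cost at ratio $1-1/e-\epsilon$ is attainable by sampling (Mirzasoleiman et al. 2015; Buchbinder, Feldman and Schwartz 2015) and also deterministically (Kuhnle 2021; Li et al. 2022).

The work closest to ours is by Crawford (2021). Her algorithm attains $(1-\epsilon)(1-1/e-\epsilon)$ in expectation for all budgets up to $k$ with $O(n\log k\log(1/\epsilon))$ evaluations. We show that the factor $\log k$ is necessary and that $\epsilon$ can be removed altogether. Bienkowski et al. (2026) study the separate question of which ratio a single ordering can attain.

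**Lower Bounds:** For one budget and a constant ratio, Kuhnle (2021) and Li et al. (2022) proved that $\Omega(n/k)$ evaluations are necessary. Peng and Rubinstein (2025) raised this to $\tilde\Omega(n)$ for $k=o(n)$, even for additive functions. These results give only $\Omega(n)$ for (1). Jiang et al. (2026) proved an $\Omega(n^{4/3})$ bound, but only for deterministic algorithms at the exact ratio $1-1/e$. We know of no earlier superlinear bound for (1) that applies to randomized algorithms at a ratio $\alpha\le1-1/e$.

**Our Approach:** We place about $\log k$ search problems inside one function and show that their costs add up. An argument that charges $\log n$ bits to each evaluation would lose the entire gain. We therefore prove a bound for adaptive, exact linear measurements of *bounded integer* noise that loses no factor of $\log n$.

Several ingredients have precedents. Bar-Yossef et al. (2004) used Hellinger distance to show that one large coordinate is hard to detect. Arias-Castro, Candès and Davenport (2013) bounded adaptive measurements under Gaussian noise. Gribelyuk et al. (2025) used short kernel vectors to handle non-adaptive integer sketches. Our algorithms combine the sampling step of Stochastic-Greedy with the up-and-down rule of Dixon and Mood (1948), and with evaluation in blocks, which Kuhnle (2021) also used.

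## 3 Layered Instances

The hard function is a sum of capped additive *layers*, a form also used in document summarization (Lin and Bilmes 2011). Layer $i$ decides which sets are good at budget $k_i$. It hides $k_i$ valuable elements among others with small random weights. Sets much larger than $k_i$ reach its cap, and each layer has its own independent noise.

Given $\alpha$, define

$$m=\lceil14/\alpha\rceil,\qquad b=m+3,\qquad k_i=b^{2(i-1)}.$$

Let $L$ be the largest index with $k_L\le\sqrt k$, so that $L\ge\log k/(4\log b)$. Put $N=nL$ and $W=N^4$. For integer weights $w_{i,a}\in[W,bW]$, let

$$f_w(S)=\sum_{i=1}^L b^{L-i}\min\{w_i(S),\,bWk_i\},\qquad w_i(S)=\sum_{a\in S}w_{i,a}.\tag{2}$$

Each summand is a concave nondecreasing function of a nonnegative additive function. Hence $f_w$ is monotone submodular. These functions yield our main result.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for $32/\sqrt n\le\alpha\le1$,*

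$$Q(n,k,\alpha)\ \ge\ c\,\frac{\alpha^3}{\log^2(2/\alpha)}\;n\log k.$$

*The bound holds already for the functions (2), whose values are integers of $O(\log n)$ bits.*

The proof is in the appendix. For fixed $\alpha$, the theorem has two immediate consequences.

- The bound $\Omega(n\log k)$ also holds for expected cost. Aborting an algorithm of expected cost $q$ after $2q/\alpha$ evaluations lowers its ratio by at most $\alpha/2$.
- Cheap preprocessing does not help. Suppose an $\alpha$-approximation makes $q_0$ evaluations before the budget is announced and $q_1$ afterwards. Running its second stage for each power of two gives an $(\alpha/2)$-anytime algorithm. Thus $q_0=\Omega(n\log k)$ or $q_1=\Omega(n)$.

## 4 Matching Algorithms

Both algorithms run in phases $K=1,2,4,\dots$. Phase $K$ consists of the steps $i$ with $K/2<i\le K$, and each step adds at most one element.

We subtract $f(\emptyset)$ from $f$, which preserves all guarantees, and assume that the result is not identically zero. Subadditivity then gives, for all positive integers $j,j'$,

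$$\mathrm{OPT}_j\le\lceil j/j'\rceil\,\mathrm{OPT}_{j'}.\tag{3}$$

### 4.1 Random Sampling with a Moving Threshold

The $\epsilon$ in the guarantee of Stochastic-Greedy comes from samples that miss the good elements. We detect such samples with a threshold. When the best sampled gain falls short, we lower the threshold slightly and sample again. When it does not, we accept and raise the threshold slightly.

To initialize the threshold we use Proposition 3.6 of Li et al. (2022). After rescaling, it deterministically computes $\Gamma$ with $\mathrm{OPT}_K\le\Gamma\le8\,\mathrm{OPT}_K$ using $O(n)$ evaluations. A *batch* in phase $K$ consists of $\lceil40n/K\rceil$ independent uniform elements of $V$.

**Algorithm 1: Staircase-Greedy**

```
A ← ∅
for K = 1, 2, 4, ... :
    compute Γ with OPT_K ≤ Γ ≤ 8·OPT_K
    δ ← 4Γ/K²;  τ ← Kδ
    for each integer i with K/2 < i ≤ K:
        R ← a fresh batch
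        while max_{a∈R} Δ(a|A) < τ:
            τ ← τ − δ;  R ← R ∪ (a fresh batch)
        A ← A ∪ {argmax_{a∈R} Δ(a|A)};  τ ← τ + δ
        output A_i = A
```

**Theorem 2.** *For every $j\le n$, Staircase-Greedy satisfies $\mathbf E[f(A_j)]\ge(1-1/e)\mathrm{OPT}_j$. On every run it outputs $A_j$ within $O(n\log(2j))$ evaluations. Hence $Q(n,k,1-1/e)=O(n\log k)$.*

To count evaluations, let a *round* consist of drawing one batch, comparing with $\tau$, and moving $\tau$. The threshold is always a nonnegative multiple of $\delta$. In phase $K$ it moves up at most $K$ times, so it moves down at most $2K$ times. The phase therefore has at most $3K$ rounds and costs $O(n)$ evaluations. The appendix proves the ratio.

### 4.2 Random Sampling with Group Evaluation

If $O(n)$ evaluations are spread evenly over the phases, the analysis of Stochastic-Greedy gives a ratio of order $1/\log k$. We can do better. The value of a random group of $g$ unremarkable elements fluctuates by only about $\sqrt g$ times the gain of one of them. A single evaluation can therefore screen a whole group.

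Fix an integer $g\ge4$ and let $\beta=1/(12\sqrt{g\ln g})$. The algorithm Group-Greedy performs each step of phase $K$ as follows.

- **If $g\le K\le\beta n/g^3$:** Put $s=\lfloor\beta n/(gK)\rfloor$, so that $s\ge g^2$. Draw $s$ groups, each of $g$ independent uniform elements of $V$, and evaluate $f(A\cup G)$ for each group $G$. *Open* the $\lceil4s/g\rceil$ groups of highest value. The candidates are all members of the opened groups and the first member of every group.
- **Otherwise:** The candidates are $\lceil\beta n/K\rceil$ independent uniform elements of $V\setminus A$.

In both cases, the candidate with the largest gain is added to $A$.

**Theorem 3.** *Group-Greedy is $(\beta/512)$-anytime up to $k$ and makes $O(n+\beta^3\log(1/\beta)\,n\log k)$ evaluations. Consequently, for $0<\alpha\le1-1/e$,*

$$Q(n,k,\alpha)=O\big(n+\alpha^3\log(2/\alpha)\,n\log k\big).$$

A phase of the first kind costs at most $7sK\le7\beta n/g=O(\beta^3\log(1/\beta)\,n)$. There are $O(\log g)$ phases of the second kind. Each costs at most $\beta n+K$, so together they cost $O(n)$. For the last claim, take the largest $g\ge4$ with $\beta\ge512\alpha$. If there is none, then $\alpha$ exceeds an absolute constant and Theorem 2 applies. The ratio is proved in the appendix.

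Theorems 1 and 3 together determine what linear cost can achieve.

**Corollary 4.** *Fix a sufficiently large constant $C$. As $k\to\infty$, the best anytime ratio attainable with $Cn$ evaluations is*

$$\Omega\big((\log k\,\log\log k)^{-1/3}\big)\qquad\text{and}\qquad O\big((\log k)^{-1/3}(\log\log k)^{2/3}\big).$$

## 5 Conclusion

Linear-time submodular maximization depends on knowing the budget. Serving all budgets up to $k$ costs $\Theta(n\log k)$ evaluations at every constant ratio up to and including $1-1/e$. At linear cost, the best ratio decays like $(\log k)^{-1/3}$, up to powers of $\log\log k$. It remains open to close the factor $\log^3(2/\alpha)$ between Theorems 1 and 3, and to decide whether the lower bound extends to coverage functions.

## Appendix, Analysis

### A.1 The lower bound

Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^N$, and recall that $W=N^4$. The first lemma replaces a large shift of one coordinate by a shift that has the same measurements and is short on average.

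**Lemma 5.** *Let $B\in\{0,\dots,N\}^{r\times N}$ with $r\ge1$. There are vectors $v^1,\dots,v^N\in\mathbb Z^N$ and numbers $c_1,\dots,c_N\in[0,2]$ with $\sum_lc_l\le3r$ such that, for all $u$ and $l$ respectively,*

$$Bv^u=B(mW\mathbf e_u)\qquad\text{and}\qquad\sum_{u=1}^N(v^u_l)^2\le2m^2W^2c_l.$$

*Proof.* Let $H$ be the real span of the integer vectors $z$ with $Bz=0$ and $\|z\|_\infty\le N^2$. We claim that $H$ has codimension less than $2r$.

Otherwise, completing a basis of $H$ with unit vectors gives a set $J$ of $2r\le N$ coordinates with $H\cap\mathbb R^J=\{0\}$. The matrix $B$ maps $\{0,\dots,N^2\}^J$ into $\{0,\dots,N^4\}^r$. Since $(N^2+1)^{2r}>(N^4+1)^r$, two vectors have the same image. Their difference is a nonzero vector of $H\cap\mathbb R^J$, a contradiction.

Let $\Pi$ be the orthogonal projection onto $H^\perp$. Expand $mW(I-\Pi)\mathbf e_u$ in a basis of $H$ chosen from the short vectors above, and round the coefficients to integers. This gives $z^u\in\mathbb Z^N$ with $Bz^u=0$, and changes each coordinate by at most $N^3=W/N$. The vector $v^u=mW\mathbf e_u-z^u$ has the required image under $B$, and

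$$|v^u_l|\le mW\big(|\Pi_{lu}|+1/N\big).$$

Since $\sum_u\Pi_{lu}^2=\Pi_{ll}\le1$ and $\sum_l\Pi_{ll}<2r$, we may take $c_l=\Pi_{ll}+1/N$. ∎

A *measurement tree* of depth $r$ adaptively applies $r$ linear forms, with coefficients in $\{0,\dots,N\}$, to an input in $\mathbb Z^N$. It branches on their exact values. For two distributions on its leaves, put

$$h^2(P,P')=1-\sum_\ell\sqrt{P(\ell)P'(\ell)}=\tfrac12\sum_\ell\Big(\sqrt{P(\ell)}-\sqrt{P'(\ell)}\Big)^2.$$

The inequality $x\le2y+2(\sqrt x-\sqrt y)^2$ shows that every set $E$ of leaves satisfies

$$P'(E)\le2P(E)+4h^2(P,P').\tag{4}$$

For an integer $p\ge1$, let $\xi\in\mathbb Z^N$ have independent coordinates with

$$\Pr[\xi_l=y]\ \propto\ (1-y^2/W^2)_+^{2p}.$$

In particular, $|\xi_l|<W$.

**Lemma 6.** *Fix a measurement tree of depth $r$. Let $P$ and $P_u$ be the distributions of its leaf on the inputs $\xi$ and $\xi+mW\mathbf e_u$. Then*

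$$\frac1N\sum_{u=1}^Nh^2(P,P_u)\le pm^2\Big(\frac{48r}N+232\,(4/5)^{2p}\Big).$$

*Proof.* The case $r=0$ is trivial, so let $r\ge1$. Write $\Psi(y)=\sqrt{\Pr[\xi=y]}$. For $y$ in the support of $\xi$, put $Z_l(y)=(1-|y_l|/W)^{-2}$.

We treat two opposite shifts together, so that their first-order effects cancel. If $|x|<1$ and $|t|\le1-|x|$, then

$$\frac{(1-(x+t)^2)(1-(x-t)^2)}{(1-x^2)^2}=\Big(1-\frac{t^2}{(1-x)^2}\Big)\Big(1-\frac{t^2}{(1+x)^2}\Big)\ge\Big(1-\frac{t^2}{(1-|x|)^2}\Big)^2.$$

Apply this in each coordinate and use the inequality of arithmetic and geometric means. For $y$ in the support and any $v\in\mathbb Z^N$, we get

$$\frac{\Psi(y+v)+\Psi(y-v)}{2\Psi(y)}\ge\prod_l\Big(1-\frac{v_l^2Z_l(y)}{W^2}\Big)_+^p\ge1-\frac p{W^2}\sum_lv_l^2Z_l(y).\tag{5}$$

If some $|v_l|$ exceeds $W-|y_l|$, the product is zero and (5) still holds.

The inputs that reach a leaf $\ell$ form a set $C_\ell=\{y\in\mathbb Z^N:B_\ell y=d_\ell\}$, where $B_\ell$ lists the forms on the path to $\ell$ and $d_\ell$ lists their values. These sets partition $\mathbb Z^N$. Let $v^{\ell,u}$ and $c^\ell_l$ be given by Lemma 5 for $B_\ell$.

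Let $P_u^\pm$ be the leaf distribution on $\xi\pm mW\mathbf e_u$, so that $P_u^+=P_u$. Since $B_\ell$ takes the same value on $v^{\ell,u}$ and on $mW\mathbf e_u$,

$$P_u^\pm(\ell)=\Pr[\xi\pm v^{\ell,u}\in C_\ell]=\sum_{y\in C_\ell}\Psi(y\mp v^{\ell,u})^2.$$

By Cauchy–Schwarz,

$$\sqrt{P(\ell)P_u^\pm(\ell)}\ge\sum_{y\in C_\ell}\Psi(y)\Psi(y\mp v^{\ell,u}).$$

Sum over both signs and all leaves, and apply (5). With $\ell(\xi)$ denoting the leaf reached by $\xi$, this gives

$$h^2(P,P_u^+)+h^2(P,P_u^-)\le\frac{2p}{W^2}\,\mathbf E\Big[\sum_l\big(v_l^{\ell(\xi),u}\big)^2Z_l(\xi)\Big].$$

Drop the nonnegative second term on the left and sum over $u$. Lemma 5 yields

$$\sum_uh^2(P,P_u)\le4pm^2\,\mathbf E\Big[\sum_lc_l^{\ell(\xi)}Z_l\Big]\le4pm^2\Big(12r+2N\,\mathbf E\big[Z_1\mathbf 1\{Z_1>4\}\big]\Big).$$

The last step uses $\sum_lc_l\le3r$ for the terms with $Z_l\le4$, and $c_l\le2$ for the others. It needs no independence between the leaf and $Z_l$.

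It remains to bound the tail. Write $x=y_1/W$. The event $Z_1>4$ means $|x|>1/2$, which holds at no more than $W$ values of $y_1$ in the support. At each of them,

$$Z_1(1-x^2)^{2p}=(1+|x|)^2(1-x^2)^{2p-2}\le4(3/4)^{2p-2}.$$

The values with $|x|\le1/4$ contribute at least $(W/4)(15/16)^{2p}$ to the normalizing constant. Hence $\mathbf E[Z_1\mathbf 1\{Z_1>4\}]\le29(4/5)^{2p}$, and the lemma follows. ∎

Next we connect measurement trees to the functions (2). For sets $O_1,\dots,O_L\subseteq V$, take the weights

$$w_{i,a}=2W+\xi_{(i,a)}+mW\,\mathbf 1\{a\in O_i\}\ \in[W,bW],\tag{6}$$

where the $N$ coordinates are indexed by the pairs $(i,a)$. Put $U_i=b^{L-i}Wk_i=b^{L+i-2}W$.

**Lemma 7.**

*(a) For each $S$, there are two linear forms in $w$, with coefficients in $\{0,\dots,N\}$, whose values determine $f_w(S)$.*

*(b) Suppose $w$ is given by (6) and $|O_i|=k_i$. Then $\mathrm{OPT}_{k_i}\ge mU_i$, and every $S$ with $|S|\le k_i$ satisfies*

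$$f_w(S)\le U_i\big(7+m|S\cap O_i|/k_i\big).$$

*Proof.* (a) We have $W|S|\le w_i(S)\le bW|S|$. So the layers with $k_i\ge|S|$ do not exceed their caps, and together they contribute $\sum_{i:k_i\ge|S|}b^{L-i}w_i(S)$. This is one linear form, with coefficients at most $b^{L-1}\le N$. The layers with $bk_i\le|S|$ contribute their caps, which are known. At most one layer has $k_i<|S|<bk_i$, and the second form is its $w_i(S)$.

(b) Layer $i$ alone gives $f_w(O_i)\ge mU_i$. Now let $|S|\le k_i$. A layer $i'<i$ contributes at most its cap $bU_{i'}=b^{1-(i-i')}U_i$. A layer $i'>i$ contributes at most $b^{L-i'}bWk_i=b^{1-(i'-i)}U_i$. Each of the two geometric series sums to at most $2U_i$. Layer $i$ contributes at most $U_i(3+m|S\cap O_i|/k_i)$. ∎

**Proof of Theorem 1.** Consider an $\alpha$-anytime algorithm that makes at most $q$ evaluations. Once its random choices are fixed, Lemma 7(a) turns it into a measurement tree of depth $2q$ on $w$. We define this tree on all of $\mathbb Z^N$ as follows. If the answers become inconsistent with every integer $w\in[W,bW]^N$, the tree stops and outputs empty sets. Short paths are padded with zero forms.

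Draw independent uniform sets $O'_1,\dots,O'_L\subseteq V$ with $|O'_i|=k_i-1$, and draw $\xi$ independently of them. In *experiment $i$*, we also draw $a$ uniformly from $V\setminus O'_i$. We then run the algorithm on the weights (6), with $O_i=O'_i\cup\{a\}$ and with $O_{i'}=O'_{i'}$ for $i'\ne i$.

Given $\xi$ and $O_1,\dots,O_L$, the element $a$ is uniform in $O_i$. So (1) and Lemma 7(b) imply that, in experiment $i$,

$$\Pr[a\in A_{k_i}]=\frac{\mathbf E|A_{k_i}\cap O_i|}{k_i}\ge\alpha-\frac7m\ge\frac\alpha2.\tag{7}$$

To bound the same probability from above, fix the algorithm's random choices and all the sets $O'_i$. After subtracting a fixed vector from $w$, the input in experiment $i$ is $\xi+mW\mathbf e_{(i,a)}$. The tree and the subtracted vector are the same in all $L$ experiments. A single application of Lemma 6 therefore covers them all.

Let $E_{i,a}$ be the set of leaves at which $a\in A_{k_i}$. Then $\sum_aP(E_{i,a})\le k_i$. Also $k_i\le\sqrt n\le\alpha n/32$, so $|V\setminus O'_i|\ge n/2$. By (4), the conditional probability that $a\in A_{k_i}$ in experiment $i$ is at most

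$$\frac2n\sum_{a\in V}P_{(i,a)}(E_{i,a})\le\frac\alpha8+\frac8n\sum_{a\in V}h^2(P,P_{(i,a)}).$$

Average over $i$, apply Lemma 6 with $r=2q$, and remove the conditioning. Comparing with (7),

$$\frac\alpha2\le\frac\alpha8+\frac{768\,pm^2q}{N}+1856\,pm^2(4/5)^{2p}.$$

Some $p=O(\log(2/\alpha))$ makes the last term at most $\alpha/8$. For this $p$,

$$q\ge\frac{\alpha\,nL}{3072\,pm^2}=\Omega\Big(\frac{\alpha^3\,n\log k}{\log^2(2/\alpha)}\Big).$$

Finally, $f_w\le2bU_L=2bk_LW$, which is polynomial in $n$. ∎

### A.2 Staircase-Greedy

Fix a budget $j$ and an optimal set $O=\{o_1,\dots,o_j\}$. Define

$$d_u(A)=\Delta(o_u\,|\,A\cup\{o_1,\dots,o_{u-1}\})\le\Delta(o_u|A).$$

These numbers do not increase as $A$ grows. Their sum is $f(A\cup O)-f(A)$, which lies between $\mathrm{OPT}_j-f(A)$ and $\mathrm{OPT}_j$.

Let $\theta(A)$ be the $\lceil j/2\rceil$-th largest of them. Then $\theta(A)$ does not increase during the run, $\theta(A)\le2\,\mathrm{OPT}_j/j$, and at least $j/2$ elements have gain at least $\theta(A)$.

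Let $\gamma_i$ be the gain in step $i$, and call $\lambda_i=(\theta(A_{i-1})-\gamma_i)_+$ its *shortfall*. All steps $i\le j$ lie in phases with $K<2j$.

**Lemma 8.** *For $i\le j$, we have $\mathbf E[\gamma_i+\lambda_i]\ge\big(\mathrm{OPT}_j-\mathbf E[f(A_{i-1})]\big)/j$.*

*Proof.* Condition on the history before step $i$, and write $\theta$ and $d_u$ for the values at $A_{i-1}$. For $y\ge\theta$, let $x(y)$ be the number of indices $u$ with $d_u>y$. Then $x(y)\le j/2$. The gain $\gamma_i$ is at least the best gain in the first batch of the step, so

$$\Pr[\gamma_i>y]\ge1-e^{-40x(y)/K}\ge1-e^{-2x(y)/j}\ge x(y)/j.$$

Integrating over $y\ge\theta$ gives $\mathbf E[(\gamma_i-\theta)_+]\ge\frac1j\sum_u(d_u-\theta)_+$. Since $\gamma_i+\lambda_i=\theta+(\gamma_i-\theta)_+$, its conditional mean is at least $\frac1j\sum_ud_u\ge(\mathrm{OPT}_j-f(A_{i-1}))/j$. ∎

**Lemma 9.** $\sum_{i\le j}\mathbf E[\lambda_i]\le\mathrm{OPT}_j/(2ej)$.

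*Proof.* Fix a phase $K<2j$. By (3), we have $\mathrm{OPT}_j\le(2j/K)\mathrm{OPT}_K$ and $\mathrm{OPT}_K\le2\,\mathrm{OPT}_j$. Therefore

$$\theta(A)\le4\Gamma/K=K\delta\qquad\text{and}\qquad\delta\le64\,\mathrm{OPT}_j/K^2.$$

Say that a round *misses* if its batch has no element of gain at least $\theta(A)$. Given the past, this has probability at most $\rho=e^{-20j/K}<1/8$.

Let $\Phi_t=2^{(\theta(A)-\tau)/\delta}$ at the start of round $t$ of the phase, and let $\Phi_t=0$ once the phase is over. Then $\Phi_1\le1$ and $\Phi_{t+1}\le2\Phi_t$. If $\Phi_t\ge1$ and round $t$ does not miss, the step ends and $\tau$ rises, so $\Phi_{t+1}\le\Phi_t/2$. Treating the cases $\Phi_t\ge1$ and $\Phi_t<1$ separately gives

$$\mathbf E[\Phi_{t+1}]\le\big(\tfrac12+2\rho\big)\mathbf E[\Phi_t]+2\le\tfrac34\mathbf E[\Phi_t]+2.$$

Hence $\mathbf E[\Phi_t]\le8$ for all $t$.

Suppose step $i$ ends in round $t$. Then $\gamma_i\ge\tau$, so $\lambda_i\le(\theta(A)-\tau)_+\le\delta\Phi_t$. Moreover, $\lambda_i=0$ unless round $t$ misses. There are at most $3K$ rounds, so the expected total shortfall of the phase is at most

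$$3K\cdot8\delta\rho\le1536\,\frac{\mathrm{OPT}_j}j\cdot\frac jK\,e^{-20j/K}.$$

The ratios $j/K$ exceed $1/2$, and consecutive ones differ by a factor of two. Since $xe^{-20x}$ decreases for $x\ge1/2$,

$$\sum_K\frac jK\,e^{-20j/K}\le\sum_{t\ge1}\frac t2\,e^{-10t}\le e^{-10}.$$

The lemma follows because $1536\,e^{-10}<1/(2e)$. ∎

**Proof of Theorem 2.** Let $D_i=\mathrm{OPT}_j-\mathbf E[f(A_i)]$. Lemma 8 says that $D_i\le(1-1/j)D_{i-1}+\mathbf E[\lambda_i]$. With Lemma 9 we obtain

$$D_j\le\Big((1-1/j)^j+\frac1{2ej}\Big)\mathrm{OPT}_j\le\frac{\mathrm{OPT}_j}e.$$

The last inequality is immediate for $j=1$. For $j\ge2$ it follows from

$$j\ln(1-1/j)=-1-\sum_{t\ge1}\frac1{(t+1)j^t}\le-1-\sum_{t\ge1}\frac1{t(2j)^t}=-1+\ln\Big(1-\frac1{2j}\Big).\qquad∎$$

### A.3 Group-Greedy

We use two published facts.

- The best of at least $(n/K)\ln(1/\epsilon)$ uniform samples from $V\setminus A$ has expected gain at least $(1-\epsilon)(\mathrm{OPT}_K-f(A))/K$ (Mirzasoleiman et al. 2015, Lemma 2 and the inequality following it).
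- Suppose a function of $d$ independent variables changes by at most $\eta$ when one variable changes. Then each one-sided deviation of $\sigma$ from its mean has probability at most $\exp(-2\sigma^2/(d\eta^2))$ (McDiarmid 1989).

**Lemma 10.** *Let $M=\mathrm{OPT}_K$. If a step of phase $K$ starts with $f(A)\le M/4$, its expected gain is at least $\beta M/(64K)$.*

*Proof.* For a step without groups, the first fact gives at least $(1-e^{-\beta})\cdot3M/(4K)$, which suffices.

Consider a step with groups. Put $\eta=\beta M/K$. Call $a$ *heavy* if $\Delta(a|A)>\eta$, and *light* otherwise. If at least a $1/s$ fraction of $V$ is heavy, then one of the $s$ first members is heavy with probability at least $1-1/e$, and we are done. So assume that the fraction is below $1/s\le g^{-2}$.

For a list $G$ of elements, write $X(G)=f(A\cup G)-f(A)$. Let $\mu$ be the mean of $X(G)$ when $G$ consists of $g-1$ independent uniform light elements. Replacing one light element by another changes $X$ by at most $\eta$. By the second fact, each one-sided deviation of

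$$\sigma=\eta\sqrt{g\ln g}=M/(12K)$$

has probability at most $g^{-2}$.

Call a group *loud* if $X>\mu+2\sigma$. A group contains a heavy element with probability at most $1/g$. Given that it contains none, it is loud with probability at most $g^{-2}$, because its last member adds at most $\eta\le\sigma$. So a group is loud with probability at most $2/g$.

Let $O$ be optimal for budget $K$. Fix one of the $sg$ sampled positions. Let $o$ be its element, and let $G$ be the other $g-1$ members of its group. Call the position *successful* if all of the following hold.

1. The other groups contain no element of $O$, and fewer than $4s/g$ of them are loud.
2. All members of $G$ are light, and $X(G)\ge\mu-\sigma$.
3. $o\in O$ and $\Delta(o|A\cup G)>3\sigma$.

If the position is successful, its group is loud by conditions 2 and 3. By condition 1 the group is opened, however ties are broken. The step then gains at least $\Delta(o|A)\ge\Delta(o|A\cup G)$. A successful position is also the only one that holds a heavy element of $O$, so at most one position succeeds.

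Condition 1 is independent of $(o,G)$. By a union bound and Markov's inequality, it fails with probability at most $sgK/n+1/2\le\beta+1/2\le3/4$. Condition 2 fails with probability at most $1/g+g^{-2}\le1/2$.

For any $G$ satisfying condition 2, we have $f(A\cup G)\le M/4+g\eta\le M/2$, because $g\le K$ and $\beta\le1/4$. Hence $\sum_{o'\in O}\Delta(o'|A\cup G)\ge M/2$. The terms that are at most $3\sigma$ total at most $3\sigma K=M/4$, so the remaining terms total at least $M/4$.

The element $o$ is uniform in $V$ and independent of $G$. Summing over positions, the expected gain is at least

$$sg\cdot\frac14\cdot\frac12\cdot\frac M{4n}\ge\frac{\beta M}{64K},$$

where we used $s\ge\beta n/(2gK)$. ∎

**Proof of Theorem 3.** Given $j\le k$, let $K$ be the largest power of two with $K\le j$, and let $M=\mathrm{OPT}_K$.

If $\Pr[f(A_K)>M/4]\ge1/2$, then $\mathbf E[f(A_K)]\ge M/8$. Otherwise, each step of phase $K$ satisfies the hypothesis of Lemma 10 with probability at least $1/2$. The phase has at least $K/2$ steps, so $\mathbf E[f(A_K)]\ge\beta M/256$.

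In both cases, monotonicity and (3) give

$$\mathbf E[f(A_j)]\ge\frac{\beta M}{256}\ge\frac{\beta\,\mathrm{OPT}_j}{512}.\qquad∎$$
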